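# Q-Learning Is a Gradient Flow: A Discount-Free Lyapunov Certificate and the Threshold for Stable Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard Lyapunov analyses of Q-learning draw their decrease from the $\infty$-norm contraction of the Bellman operator, and their margins vanish as the discount factor tends to one. This paper constructs a certificate whose margin depends on neither the discount factor nor the sampling distribution. For every $\infty$-norm contraction $F$ on $\mathbb R^n$ and every positive diagonal $D$, the ordinary differential equation (ODE) $\dot x=D(F(x)-x)$ is the gradient flow of an explicit $C^1$ energy, in a metric with condition number at most $100n^2$. The order $n^2$ is optimal. We use the energy to determine how much generalization between state–action pairs these dynamics tolerate. For a positive definite kernel $K$, let $\rho(K)$ be its largest root-mean-square leave-one-out prediction over labels in $[-1,1]$. The ODE $\dot x=KD(F(x)-x)$ converges for all $F$ and $D$ if $\rho(K)\le 1/(11n)$, and it diverges for some $F$ and $D$ if $\rho(K)>C/n$, where $C$ is an absolute constant. Finally, $\Theta(n^3)$ Gaussian random features are necessary and sufficient for overparameterized off-policy Q-learning to be stable simultaneously on all problems with $n$ state–action pairs.

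## 1 Introduction

Q-learning (Watkins and Dayan, 1992) is the basic method of value-based reinforcement learning (RL). With a lookup table, it converges for every discount factor and every sampling distribution of full support. When an update at one state–action pair also changes the values of other pairs, it can diverge (Baird, 1995; Tsitsiklis and Van Roy, 1997). A common explanation is that its update is not a gradient (Barnard, 1993), so a small distortion of the update need not decrease any objective.

The ODE method (Borkar and Meyn, 2000) makes the issue precise. The tabular mean field is $D(F(Q)-Q)$, where $F$ is the Bellman operator and the diagonal matrix $D$ holds the sampling probabilities. Lee and Na (2024) certified its stability with the polynomial
$$W_p=\frac1{2p}\sum_i d_i^{-1}(Q_i-Q_i^*)^{2p},$$
whose weights cancel the preconditioner $D$. With function approximation, the mean field becomes $KD(F(Q)-Q)$, where $K$ is the Gram matrix of the features or the neural tangent kernel. Weights cannot cancel a non-diagonal $K$. What matters then is the angle between the mean field and the negative gradient of the certificate.

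For $W_p$, this angle degenerates already in the plane. Take $D=I$ and $F(x)=(\gamma x_1,0)$. At the point $(1,\sqrt{1-\gamma})$, its cosine is at most $2\sqrt{1-\gamma}$ for every $p$.

This paper shows that a different certificate avoids the degeneration. Our main idea is to measure the distance to every sublevel set of the residual and integrate over the level. With $f(x)=D(F(x)-x)$, the certificate is a slightly smoothed version of
$$\int_0^\infty \operatorname{dist}_\infty\bigl(x,\{y:\|f(y)\|_\infty\le q\}\bigr)\,dq .$$
In the $\infty$-norm, each coordinate of $f$ can be passed through its own increasing function without destroying non-expansiveness of the flow. If these functions fix $\pm q$, the $q$th sublevel set does not change. The distance to that set is therefore nonincreasing in a whole box of directions around $f(x)$, and this gives a margin that does not use the discount factor.

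The paper makes four contributions.

1. **A discount-free certificate.** The cosine between the mean field and the negative gradient of the energy is at least $1/(5n)$. This holds for every $\infty$-norm non-expansive $F$ with a fixed point, and for every $D$.

2. **A gradient-flow representation of optimal order.** The ODEs of Q-learning and its log-sum-exp (LSE) and mellowmax variants are gradient flows in a metric with condition number at most $100n^2$. A deterministic cycle forces the order $n^2$, whatever energy is used.

3. **A two-sided criterion for every kernel.** Up to absolute constants, a positive definite $K$ preserves stability for all $\infty$-norm contractions and all $D$ exactly when $\rho(K)\lesssim 1/n$.

4. **The sharp amount of overparameterization.** With $2500n^3$ Gaussian features, with high probability, unmodified linear Q-learning converges almost surely on all problems of size $n$. With between $n$ and $cn^3$ features, with high probability, some problem is unstable.

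### 1.1 Related work

Three lines of work are closest to ours.

**Lyapunov analysis of Q-learning:** Borkar and Soumyanath (1997) studied $\dot x=F(x)-x$ through the $\infty$-norm. Smooth substitutes include the generalized Moreau envelope of Chen et al. (2020) and the polynomial of Lee and Na (2024), which is our starting point. Both approximate the $\infty$-norm closely enough for part of the gap $1-\gamma$ to survive. Lee (2026) builds certificates from the joint spectral radius of a switching model. Our angle bound needs no gap and remains valid at $\gamma=1$.

**Gradient structure:** Temporal-difference learning is a gradient method for reversible chains (Ollivier, 2018), and on-policy it is a gradient splitting (Liu and Olshevsky, 2021). Bárta, Chill and Fašangová (2012) showed that any ODE with a strict Lyapunov function is a gradient system for some metric away from its equilibria. We use their idea to pass from the energy to the metric. What is new here is an energy for which that metric is controlled by the dimension alone. The order $1/n$ has a linear precursor in the eigenvalue regions of stochastic matrices (Dmitriev and Dynkin, 1946). Our counterexamples borrow their device of reading a complex eigenvector as a planar polygon.

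**Q-learning with function approximation:** Achiam, Knight and Abbeel (2019) studied the same mean field $KD(F(Q)-Q)$. Their sufficient condition is
$$(1+\gamma)\sum_{j\ne i}|K_{ij}|d_j\le(1-\gamma)K_{ii}d_i\quad\text{for all }i .$$
Every non-diagonal $K$ violates it when $\gamma$ is near one or $d$ is sufficiently uneven. Other guarantees restrict the discount factor (Sirignano and Spiliopoulos, 2019), relate the behavior policy to the greedy policies (Melo, Meyn and Ribeiro, 2008), or assume a problem-dependent joint spectral radius bound (Lee and Lim, 2026). Overparameterized value estimation was studied by Xiao et al. (2022) and, with target networks, by Che et al. (2024). Our condition involves only $K$, leaves the algorithm unchanged, and has a converse.

## 2 Preliminaries

### 2.1 Markov decision process

Let a Markov decision process (MDP) have finite state and action sets $\mathcal S$ and $\mathcal A$, rewards $r(s,a,s')$, and discount factor $\gamma\in(0,1)$. Put $n=|\mathcal S\times\mathcal A|$ and view Q-functions as vectors in $\mathbb R^n$. The Bellman operator is
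$$F(Q)(s,a)=\sum_{s'}P(s'\mid s,a)\bigl[r(s,a,s')+\gamma h(Q(s',\cdot))\bigr].\tag{1}$$
Here $h$ is the max, LSE, or mellowmax operator with temperature $\lambda>0$:
$$\max_a u_a,\qquad \lambda\ln\sum_a e^{u_a/\lambda},\qquad \lambda\ln\Bigl(\frac1{|\mathcal A|}\sum_a e^{u_a/\lambda}\Bigr).$$
Each is monotone, commutes with adding a constant, and lies within $\lambda\ln|\mathcal A|$ of the max. In particular, $F$ is a $\gamma$-contraction in the $\infty$-norm.

### 2.2 Definitions

For a real matrix $M$, we write $\|M\|_2$ and $\|M\|_\infty$ for the induced norms, and $\|M\|_{\infty\to2}:=\max_{\|z\|_\infty\le1}\|Mz\|_2$. The general results use the following setting.

**Assumption 1.** The mapping $F:\mathbb R^n\to\mathbb R^n$ has a fixed point $x^*$ and satisfies $\|F(x)-F(y)\|_\infty\le\gamma\|x-y\|_\infty$ for some $\gamma\in[0,1]$. The matrix $D$ is diagonal with entries $d_i\in(0,1]$.

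The restriction $d_i\le1$ only fixes the unit of time. Set
$$f(x):=D(F(x)-x),\qquad \mu:=(1-\gamma)\min_i d_i .$$
Then $f$ is $2$-Lipschitz in the $\infty$-norm, and $\|f(x)\|_\infty\ge\mu\|x-x^*\|_\infty$. For $q>0$, define
$$\mathcal L_q:=\{y:\|f(y)\|_\infty\le q\},\qquad \delta_q(x):=\min_{y\in\mathcal L_q}\|x-y\|_\infty .$$
The set $\mathcal L_q$ is closed and contains $x^*$. The function $\delta_q$ is $1$-Lipschitz, hence differentiable almost everywhere.

**Definition 1 (Residual energy).** Let $Z$ be uniform on $[-1,1]^n$ and let $\eta=1/(100n)$. The residual energy is
$$V(x):=\int_0^\infty \mathbb E\bigl[\delta_q(x+\eta qZ)\bigr]\,dq .\tag{2}$$

The averaging over $Z$ serves only to make $V$ differentiable. The decrease of $V$ comes from the next lemma.

**Lemma 1 (Level inequality).** Under Assumption 1, suppose that $\delta_q$ is differentiable at $y$, with gradient $g$. Then $g=0$ if $y\in\mathcal L_q$, and $\|g\|_1=1$ otherwise. Moreover,
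$$-g^\top f(y)\ \ge\ \sum_{i=1}^n|g_i|\,\bigl||f_i(y)|-q\bigr|,\qquad -g^\top f(y)\ \ge\ \mu\,\delta_q(y).\tag{3}$$

Appendix A contains the proof.

## 3 Gradient structure of nonlinear ODE models under contraction

This section concerns the ODE
$$\dot x_t=f(x_t)=D(F(x_t)-x_t).\tag{4}$$

**Theorem 1 (Discount-free certificate).** Under Assumption 1, $V$ is continuously differentiable. For every $x$,
$$\tfrac15\|f(x)\|_\infty^2\le V(x)\le2\|x-x^*\|_\infty^2\tag{5}$$
and
$$-\nabla V(x)^\top f(x)\ \ge\ \max\Bigl\{\frac{\|\nabla V(x)\|_2^2}{5},\ \frac{\|f(x)\|_\infty^2}{5n},\ \frac{\mu}{2}V(x)\Bigr\}.\tag{6}$$
In particular,
$$-\nabla V(x)^\top f(x)\ \ge\ \frac{\|\nabla V(x)\|_2\|f(x)\|_\infty}{5\sqrt n}\ \ge\ \frac{\|\nabla V(x)\|_2\|f(x)\|_2}{5n}.\tag{7}$$

Appendix B contains the proof. Only the last term in (6) has a constant that depends on $\gamma$ or $D$. The first two terms give the following representation.

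**Theorem 2 (Gradient-flow representation).**

1. Under Assumption 1, there is a continuous field $G$ of symmetric matrices on $\{x:f(x)\ne0\}$ such that
$$f(x)=-G(x)\nabla V(x),\qquad \tfrac1{10}I\preceq G(x)\preceq10n^2I .$$

2. Let $n\ge5$, let $P$ be the cyclic shift on $n$ states, and take $\gamma=\cos(2\pi/n)$, $F(x)=\gamma Px$ and $D=I$. For every $C^1$ function $U$, there is a point $x\neq0$ at which
$$|\nabla U(x)^\top f(x)|\le\frac{2\pi}{n}\|\nabla U(x)\|_2\|f(x)\|_2 .$$
At this point, any symmetric positive definite $G$ with $f(x)=-G\nabla U(x)$ has condition number at least $n^2/(4\pi^2)$.

Appendix C contains the proof. Thus (4) is the gradient flow of $V$ in the Riemannian metric $G^{-1}$. This applies to all three Bellman operators in (1), with no reversibility or on-policy assumption.

The angle bound also gives a cone of directions around $f$ in which $V$ still decreases.

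**Theorem 3 (Relative perturbation certificate).** Under Assumption 1, let $(x_t)_{t\ge0}$ be locally absolutely continuous, with
$$\|\dot x_t-f(x_t)\|_2\le\frac{\|f(x_t)\|_\infty}{10\sqrt n}\quad\text{for almost every }t.\tag{8}$$
Then $\int_0^\infty\|f(x_t)\|_\infty^2\,dt\le20n\|x_0-x^*\|_\infty^2$. If $\gamma<1$, then also
$$\|x_t-x^*\|_\infty\le\frac4\mu\,e^{-\mu t/8}\,\|x_0-x^*\|_\infty .\tag{9}$$
Condition (8) holds for $\dot x_t=K_tf(x_t)$ whenever $\min\{\|K_t-I\|_2,\|K_t-I\|_\infty\}\le1/(10n)$ for almost every $t$.

Appendix D contains the proof. The matrices $K_t$ need not be symmetric and may depend on the trajectory. The exponent in (9) is within an absolute factor of the usual tabular exponent $\mu$.

## 4 ODE model of Q-learning with a kernel

Let $Q_\theta$ be a differentiable parameterization with Jacobian $J_\theta$. The mean semi-gradient update $\dot\theta=J_\theta^\top D(F(Q_\theta)-Q_\theta)$ moves the Q-function according to
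$$\dot Q_t=KD(F(Q_t)-Q_t),\qquad K=J_\theta J_\theta^\top .\tag{10}$$
Theorem 3 covers nonlinear parameterizations whose kernel stays within $1/(10n)$ of the identity. For a constant kernel, we can give a two-sided criterion.

**Definition 2 (Universal stability).** A matrix $K$ is universally stable if, for every $\infty$-norm contraction $F$ and every positive diagonal $D$, the fixed point of $F$ is globally exponentially stable for (10).

For a symmetric positive definite $K$, let $\Lambda$ be the diagonal part of $K^{-1}$. Define $E$ and $\rho(K)$ by
$$K^{-1}=\Lambda(I+E),\qquad \rho(K):=\frac{\|E\|_{\infty\to2}}{\sqrt n}.\tag{11}$$
The matrix $E$ has zero diagonal. Block inversion gives the standard leave-one-out identity
$$-(Ez)_i=K_{i,-i}K_{-i,-i}^{-1}z_{-i},\tag{12}$$
where $-i$ denotes all indices other than $i$. The right side is the value that kernel interpolation predicts at $i$ from the other labels. Hence $\rho(K)$ is the largest root-mean-square leave-one-out prediction over labels in $[-1,1]$. It vanishes exactly when $K$ is diagonal.

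**Theorem 4 (Threshold for stable generalization).** There is an absolute constant $C$ such that the following holds for every $n$ and every symmetric positive definite $K\in\mathbb R^{n\times n}$.

1. If $\rho(K)\le1/(11n)$, or if $K$ has condition number at most $1+1/(5n)$, then $K$ is universally stable.

2. If $\rho(K)>C/n$, then $K$ is not universally stable. More precisely, (10) has exponentially growing solutions for some positive diagonal $D$ and some $F(x)=\gamma\Sigma P\Sigma x$. Here $\gamma\in(0,1)$, $P$ is a stochastic matrix, and $\Sigma$ is diagonal with entries $\pm1$.

Appendix E contains the proof. The second part applies to each individual kernel. After the change of variables $x\mapsto\Sigma x$, which reverses the signs of some feature vectors, its counterexample is ordinary off-policy evaluation of a Markov chain. For random features, Theorem 6 shows that no sign changes are needed.

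## 5 Q-learning and its smooth variants with linear features

Let $\Phi\in\mathbb R^{n\times N}$ have rows $\phi(s,a)^\top$ and rank $n$, so that $K=\Phi\Phi^\top$ is positive definite.

> **Algorithm 1: Linear Q-learning variants under independent sampling**
>
> Choose $\theta_0\in\mathbb R^N$. For $k=0,1,\ldots$, with $Q_k=\Phi\theta_k$:
>
> 1. Draw $(s_k,a_k)\sim d$ and $s_k'\sim P(\cdot\mid s_k,a_k)$, independently of the past.
> 2. Compute $\Delta_k=r(s_k,a_k,s_k')+\gamma h(Q_k(s_k',\cdot))-Q_k(s_k,a_k)$.
> 3. Set $\theta_{k+1}=\theta_k+\alpha_k\Delta_k\,\phi(s_k,a_k)$.

The algorithm uses no projection, regularization, or target network. The mean field of $Q_k$ is (10) with $D=\operatorname{diag}(d)$.

**Assumption 2.** The distribution $d$ has full support. The step-sizes are deterministic and positive, with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.

## 6 Convergence analysis

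**Theorem 5 (Almost-sure convergence).** Suppose that $\Phi\Phi^\top$ is universally stable and Assumption 2 holds. For every MDP, every $\gamma\in(0,1)$, and each of the max, LSE, and mellowmax operators, $Q_k$ converges almost surely to the fixed point of (1).

Appendix F contains the proof. The last result determines how many random features give this guarantee.

**Theorem 6 (Cubic overparameterization).** Let the entries of $\Phi$ be independent $\mathcal N(0,1/N)$ variables. There is an absolute constant $c>0$ such that the following holds.

1. If $N\ge2500n^3$, then $\Phi\Phi^\top$ is universally stable with probability at least $1-2e^{-n/2}$.

2. If $n\le N\le cn^3$, then with probability at least $1-e^{-cn}$ there are an MDP with $n$ states and one action, a discount factor $\gamma\in(0,1)$, and a full-support $d$ for which (10) has exponentially growing solutions. On this problem, under Assumption 2, $\|\mathbb E[Q_k\mid\Phi]\|_2\to\infty$ for almost every $\theta_0$.

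Appendix G contains the proof. In the first part, one draw of the features works for all rewards, transitions, discount factors, and sampling distributions. At $N=\lfloor cn^3\rfloor$, the kernel in the second part has condition number $1+O(1/n)$ with high probability. Hence the order $1/n$ in Theorem 3 and in Theorem 4(1) is optimal even for policy evaluation.

## Conclusion

Q-learning and its contractive smooth variants follow a gradient flow whose conditioning is bounded in terms of the dimension alone. The same energy determines, up to constants, which positive definite kernels preserve stability for all $\infty$-norm contractions, and how many Gaussian features make off-policy learning stable on all problems.

The energy is a tool for analysis, and we give no efficient way to evaluate it. The lower bounds choose the problem after seeing the kernel, so a particular MDP may tolerate much more generalization. We also leave open a kernel-by-kernel criterion for Bellman operators alone, without the sign changes in Theorem 4(2).

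# Appendix

## A Proof of Lemma 1

If $y\in\mathcal L_q$, then $y$ minimizes $\delta_q$, so $g=0$. Otherwise, the Lipschitz bound gives $\|g\|_1\le1$. Equality holds because $\delta_q$ decreases at unit rate along the segment from $y$ to a nearest point of $\mathcal L_q$.

**Step 1: a modified field with the same sublevel set.** Fix $\kappa\in(0,1)$ and put
$$u_i:=f_i(y)+\kappa\,\operatorname{sgn}(g_i)\,\bigl||f_i(y)|-q\bigr| .$$
The last factor is the distance from $f_i(y)$ to $\{-q,q\}$. So either $u_i=f_i(y)\in\{-q,q\}$, or $u_i$ and $f_i(y)$ lie in the same component of $\mathbb R\setminus\{-q,q\}$. In both cases there is a strictly increasing, piecewise linear, Lipschitz function $\psi_i:\mathbb R\to\mathbb R$ with
$$\psi_i(-q)=-q,\qquad\psi_i(q)=q,\qquad\psi_i(f_i(y))=u_i .$$
Define $\tilde f_i:=\psi_i\circ f_i$. Then $\tilde f(y)=u$ and $\{x:\|\tilde f(x)\|_\infty\le q\}=\mathcal L_q$.

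**Step 2: its Euler map is non-expansive.** Let $\ell$ be a common Lipschitz constant of the $\psi_i$. For $0<t\le1/\ell$, set $S(x):=x+t\tilde f(x)$. Given $x$ and $x'$, we have $\tilde f_i(x)-\tilde f_i(x')=c_i(f_i(x)-f_i(x'))$ for some $c_i\in[0,\ell]$. Therefore
$$S_i(x)-S_i(x')=(1-tc_id_i)(x_i-x_i')+tc_id_i\bigl(F_i(x)-F_i(x')\bigr).\tag{13}$$
This is a convex combination, so $S$ is non-expansive in the $\infty$-norm.

**Step 3: the distance does not increase.** For $x\in\mathcal L_q$,
$$t\|\tilde f(S(x))\|_\infty=\|S(S(x))-S(x)\|_\infty\le\|S(x)-x\|_\infty\le tq .$$
Thus $S(\mathcal L_q)\subseteq\mathcal L_q$. Applying $S$ to $y$ and to a nearest point of $\mathcal L_q$ gives $\delta_q(y+tu)\le\delta_q(y)$. Letting $t\downarrow0$ gives $g^\top u\le0$. Letting $\kappa\uparrow1$ then gives the first inequality in (3).

For the second inequality, take every $\psi_i$ to be the identity. By (13), $S$ is then $(1-t\mu)$-Lipschitz, and it still preserves $\mathcal L_q$. Hence $\delta_q(y+tf(y))\le(1-t\mu)\delta_q(y)$. Let $t\downarrow0$. ∎

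## B Proof of Theorem 1

Fix $x$ and write
$$s:=\|f(x)\|_\infty,\qquad q_-:=\frac{s}{1+2\eta},\qquad q_+:=\frac{s}{1-2\eta},\qquad Y_q:=x+\eta qZ .$$
Since $f$ is $2$-Lipschitz,
$$\|f(Y_q)-f(x)\|_\infty\le2\eta q .\tag{14}$$
It follows that $Y_q\notin\mathcal L_q$ for $q<q_-$, and $Y_q\in\mathcal L_q$ for $q>q_+$.

**Step 1: differentiability.** The function $\delta_q(y)$ is monotone in $q$ and continuous in $y$. So it and its almost-everywhere gradient in $y$ are jointly measurable. It is bounded by $\|y-x^*\|_\infty$, so $V$ is finite.

For fixed $q$, the integrand of (2) has gradient $\mathbb E[g^q]$, where $g^q:=\nabla\delta_q(Y_q)$ exists almost surely. This gradient is continuous in $x$, because it is the convolution of a bounded function with an integrable one. Its $1$-norm is at most one. For $x$ in a bounded set, the integrand vanishes outside a fixed bounded range of $q$. By dominated convergence, $V$ is $C^1$ and
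$$\nabla V(x)=\int_0^{q_+}\mathbb E[g^q]\,dq .$$

Put $a_i(q):=\mathbb E|g_i^q|\in[0,1]$ and $m_i:=\int_0^\infty a_i(q)\,dq$. By Lemma 1, $\sum_ia_i(q)$ is at most one, equals one for $q<q_-$, and equals zero for $q>q_+$. Therefore
$$|\partial_iV(x)|\le m_i,\qquad q_-\le\|m\|_1\le q_+,\qquad\|m\|_2^2\ge q_-^2/n .\tag{15}$$

**Step 2: dissipation.** Let $\Gamma:=-\nabla V(x)^\top f(x)$. Apply the first inequality in (3) at $Y_q$, and use (14) on both sides:
$$-(g^q)^\top f(x)\ge\sum_i|g_i^q|\,\bigl||f_i(x)|-q\bigr|-4\eta q .$$
Taking expectations and integrating over $0<q<q_+$ gives
$$\Gamma\ge\sum_i\int_0^\infty a_i(q)\,\bigl||f_i(x)|-q\bigr|\,dq-2\eta q_+^2 .$$
Since $a_i\le1$, at most $2t$ of its mass lies within distance $t$ of $|f_i(x)|$. By the layer-cake formula, the $i$th integral is at least $\int_0^{m_i/2}(m_i-2t)\,dt=m_i^2/4$.

Next, $q_+/q_-\le51/49$ when $s>0$, so (15) gives
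$$2\eta q_+^2=\frac{q_+^2}{50n}\le\frac1{50}\Bigl(\frac{51}{49}\Bigr)^2\|m\|_2^2\le0.022\,\|m\|_2^2 .$$
Hence $\Gamma\ge0.228\|m\|_2^2$. By (15), $\|m\|_2^2$ is at least $\|\nabla V(x)\|_2^2$ and at least $s^2/(1.02^2n)$. This proves the first two bounds in (6). Their geometric mean, together with $\|f\|_2\le\sqrt n\|f\|_\infty$, gives (7).

The second inequality in (3) and (14) give $-(g^q)^\top f(x)\ge\mu\delta_q(Y_q)-2\eta q$. After integration,
$$\Gamma\ge\mu V(x)-\eta q_+^2\ge\mu V(x)-\Gamma .$$
This is the third bound in (6).

**Step 3: comparison bounds.** The Lipschitz bound on $f$ and (14) give
$$\delta_q(Y_q)\ge\tfrac12\bigl(\|f(Y_q)\|_\infty-q\bigr)\ge\tfrac12\bigl(s-(1+2\eta)q\bigr).$$
Integrating over $(0,q_-)$ yields $V(x)\ge s^2/(4+8\eta)\ge s^2/5$.

At $x^*$ we have $q_+=0$, so $V(x^*)=0$. By (15), $\|\nabla V(x)\|_1\le2s\le4\|x-x^*\|_\infty$ for every $x$. Integrating along the segment from $x^*$ to $x$ gives the upper bound in (5). ∎

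## C Proof of Theorem 2

**Part 1.** Suppose $f(x)\ne0$. Put $a=-\nabla V(x)$, $b=f(x)$ and $\Gamma=a^\top b$. By (6), $\Gamma>0$. Define
$$G(x):=\tau\Bigl(I+\frac{bb^\top}{\|b\|_2^2}-\frac{aa^\top}{\|a\|_2^2}\Bigr),\qquad\tau:=\frac{\|b\|_2^2}{\Gamma}.$$
This matrix is symmetric, depends continuously on $x$, and satisfies $Ga=b$.

Let $\vartheta$ be the angle between $a$ and $b$. The difference of the two rank-one projections has norm $\sin\vartheta$, so the eigenvalues of $G$ lie between $\tau(1-\sin\vartheta)$ and $2\tau$. By (6),
$$\tau(1-\sin\vartheta)\ge\frac{\tau\cos^2\vartheta}2=\frac{\Gamma}{2\|a\|_2^2}\ge\frac1{10},\qquad 2\tau\le\frac{2n\|b\|_\infty^2}{\Gamma}\le10n^2 .$$

**Part 2.** Let $\omega=2\pi/n$ and $(Px)_j=x_{j+1}$, with indices modulo $n$. Consider the closed curve $x(\vartheta)_j=\cos(j\omega+\vartheta)$ and its derivative $x'(\vartheta)$. These two vectors are orthogonal and have the same nonzero length. Since $Px=(\cos\omega)x+(\sin\omega)x'$ and $\gamma=\cos\omega$,
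$$f(x)=\sin\omega\,\bigl(-(\sin\omega)x+(\cos\omega)x'\bigr).$$
At a minimum of $U$ on the curve, $\nabla U^\top x'=0$. There,
$$|\nabla U^\top f|\le\sin^2\!\omega\,\|\nabla U\|_2\|x\|_2=\sin\omega\,\|\nabla U\|_2\|f\|_2 .$$
Suppose that $f=-G\nabla U$ at this point, with $G$ symmetric positive definite. Then $-\nabla U^\top f$ is at least $\lambda_{\min}(G)\|\nabla U\|_2^2$ and at least $\|f\|_2^2/\lambda_{\max}(G)$. Multiplying these bounds gives $\lambda_{\min}(G)/\lambda_{\max}(G)\le\sin^2\omega\le4\pi^2/n^2$. ∎

## D Proof of Theorem 3

Let $\Gamma_t=-\nabla V(x_t)^\top f(x_t)$. By (7) and (8), for almost every $t$,
$$\frac{d}{dt}V(x_t)\le-\Gamma_t+\frac{\|\nabla V(x_t)\|_2\|f(x_t)\|_\infty}{10\sqrt n}\le-\frac{\Gamma_t}2 .$$
By (6), the right side is at most $-\|f(x_t)\|_\infty^2/(10n)$. Integrating and using (5) gives the integral bound.

The right side is also at most $-\mu V(x_t)/4$. Grönwall's inequality and (5) give
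$$\mu^2\|x_t-x^*\|_\infty^2\le\|f(x_t)\|_\infty^2\le5V(x_t)\le10e^{-\mu t/4}\|x_0-x^*\|_\infty^2 ,$$
which implies (9).

The last assertion follows from $\|M\|_{\infty\to2}\le\sqrt n\min\{\|M\|_2,\|M\|_\infty\}$, applied to $M=K_t-I$. ∎

## E Proof of Theorem 4

### E.1 Sufficiency

Suppose that $\rho(K)\le1/(11n)$. By (11), the ODE (10) reads
$$(I+E)\dot x_t=\Lambda^{-1}D(F(x_t)-x_t).$$
Rescale time so that the entries of the positive diagonal matrix $\Lambda^{-1}D$ are at most one, and call the right side $f(x_t)$. Then
$$\|\dot x_t-f(x_t)\|_2=\|E\dot x_t\|_2\le\frac{\|\dot x_t\|_\infty}{11\sqrt n}\le\frac{\|f(x_t)\|_\infty+\|\dot x_t-f(x_t)\|_2}{11\sqrt n}.$$
Rearranging gives (8), so Theorem 3 applies.

If the condition number of $K$ is at most $1+1/(5n)$, then a positive multiple of $K$ is within $1/(10n)$ of $I$ in the $2$-norm. Theorem 3 again applies after rescaling time.

### E.2 Construction of unstable chains

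We say that $K$ *has an unstable chain* if $KD(\gamma P-I)$ has an eigenvalue with positive real part for some stochastic $P$, some $\gamma\in(0,1)$ and some positive diagonal $D$. The matrix $D$ can then be scaled to have trace one. Below, $\mathrm i$ is the imaginary unit, and convex hulls are taken in $\mathbb C$.

**Lemma 2 (Realization of an eigenvector).** Let $x\in\mathbb C^n\setminus\{0\}$, $\gamma\in(0,1)$ and $\operatorname{Re}\zeta>0$. Suppose that for each $j$ there is $w_j>0$ with
$$x_j+\zeta w_j\bigl((I+E)x\bigr)_j\in\gamma\operatorname{conv}\{x_1,\dots,x_n\}.\tag{16}$$
Then $K$ has an unstable chain.

*Proof.* The convex coefficients in (16) form a stochastic matrix $P$ with $(\gamma P-I)x=\zeta W(I+E)x$, where $W=\operatorname{diag}(w)$. For $D=\Lambda W^{-1}$, this gives $KD(\gamma P-I)x=\zeta K\Lambda(I+E)x=\zeta x$. ∎

If $x_j$ is an interior point of the set in (16), then every sufficiently small $w_j$ works.

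**Lemma 3 (One-row criterion).** If $\sum_k\max\{-E_{jk},0\}>1$ for some $j$, then $K$ has an unstable chain.

*Proof.* Put $x_j=1$. For $k\ne j$, choose $x_k\in(0,1)$ close to $1$ if $E_{jk}<0$ and close to $0$ otherwise, so that $((I+E)x)_j<0$. Take $\zeta=1$ and $\max_{k\ne j}x_k<\gamma<1$.

All quantities are real, and the set in (16) is the interval $[\gamma\min_kx_k,\gamma]$. Each $x_k$ with $k\ne j$ lies strictly inside it, so a small $w_k$ works. Choose $w_j>0$ so that the left side of (16) equals $\gamma$. Lemma 2 applies. ∎

The next lemma is the main construction. A wave traveling around a cycle of $m$ states loses a fraction of order $1/m$ of its amplitude per turn. The states outside the cycle are arranged to return more than this through $E$.

**Lemma 4 (Cycle criterion).** For every $L\ge1$ there are constants $c_L,C_L>0$ with the following property. Let $A$ be a set of $m$ indices, let $z\in[-1,1]^n$ vanish on $A$, and put $b=(Ez)_A$. Partition the unit circle into arcs indexed by $A$, with lengths $w_j>0$ and midpoints $r_j\in\mathbb C$. Suppose that for some $\sigma\in[C_L/m,\,c_L]$,
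$$\|w\|_2\le\frac L{\sqrt m},\qquad \max\{\|E_{AA}\|_{\infty\to2},\|b\|_2\}\le L\sigma\sqrt m,\qquad\Bigl|\sum_{j\in A}w_j\bar r_jb_j\Bigr|\ge\sigma .$$
Then $K$ has an unstable chain.

*Proof.* All implied constants depend only on $L$. By taking $c_L$ small and $C_L$ large, we can make $\sigma$, $1/m$ and $1/(m\sigma)$ as small as needed. The Cauchy–Schwarz inequality, applied to real and imaginary parts, gives
$$\sum_jw_j|(E_{AA}u)_j|\le2L^2\sigma\|u\|_\infty\quad(u\in\mathbb C^m),\qquad\sum_jw_j|b_j|\le L^2\sigma .\tag{17}$$

*Step 1: choice of phase and orientation.* For $\xi\in\mathbb C$ with $|\xi|=1/2$, put
$$\Xi:=\sum_jw_j\bar r_j(E_{AA}r+\xi b)_j .$$
As $\xi$ varies, $\Xi$ traces a circle of radius at least $\sigma/2$. Choose $\xi$ with $|\operatorname{Im}\Xi|\ge\sigma/2$.

Reflecting the partition in the real axis and conjugating $\xi$ conjugates $\Xi$. So we may assume $\operatorname{Im}\Xi\ge\sigma/2$. By (17), $|\Xi|\le\frac52L^2\sigma$.

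Rotating $r$ and $\xi$ together leaves $\Xi$ unchanged. We may therefore label $A=\{1,\dots,m\}$ so that arc $j$ runs from angle $\vartheta_j$ to $\vartheta_{j+1}=\vartheta_j+w_j$, with $\vartheta_1=0$ and $\vartheta_{m+1}=2\pi$.

*Step 2: a polygon that spirals inward.* Consider the square linear system in $u_1,\dots,u_{m+1}$ given by
$$u_1=1,\qquad\gamma u_{j+1}=u_j+\zeta w_j\bigl(u_j+(E_{AA}u+\xi b)_j\bigr)\quad(1\le j\le m),\tag{18}$$
where $u=(u_1,\dots,u_m)$. First take $(\gamma,\zeta)=(1,\mathrm i)$. Since $\sum_lw_l^2\le L^2/m$,
$$p_j:=\prod_{l<j}(1+\mathrm iw_l)=e^{\mathrm i\vartheta_j}\bigl(1+O(1/m)\bigr).$$
System (18) is equivalent to
$$u_j=p_j\Bigl(1+\mathrm i\sum_{l<j}\frac{w_l}{p_{l+1}}(E_{AA}u+\xi b)_l\Bigr)\qquad(1\le j\le m+1).\tag{19}$$
By (17), the right side is $O(\sigma)$-Lipschitz in the $\infty$-norm, hence a contraction. So (18) has a unique solution, and it satisfies
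$$u_j=e^{\mathrm i\vartheta_j}+O(\sigma+1/m).\tag{20}$$

Each $w_j$ is $O(m^{-1/2})$. Therefore $u_j=r_j+O(\sigma+m^{-1/2})$ and $1/p_{j+1}=\bar r_j+O(m^{-1/2})$ for $j\le m$. Substituting into (19) and using (17) gives
$$u_{m+1}=1+\mathrm i\,\Xi+O\bigl(1/m+\sigma^2+\sigma m^{-1/2}\bigr).$$
With suitable $c_L$ and $C_L$, the error is at most $\sigma/4$. Then
$$\operatorname{Re}(u_{m+1}-1)\le-\sigma/4,\qquad|u_{m+1}-1|\le3L^2\sigma .\tag{21}$$

*Step 3: interior points.* Let $\mathcal P=\operatorname{conv}\{u_1,\dots,u_m\}$. By (20), every point of the unit circle is within $O(\sigma+m^{-1/2})$ of some $u_j$ with $j\le m$. Using points near $\pm1$ and $\pm\mathrm i$, we see that the closed disc of radius $1/2$ lies in the interior of $\mathcal P$.

We claim that $u_{m+1}$ is also interior. Fix $\beta\in(0,\pi/2)$ with $\sin\beta=1/(24L^2)$. The triangle with vertices $1$ and $e^{\pm2\mathrm i\beta}$ has, at the vertex $1$, the open cone of inward directions
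$$\{v:\operatorname{Re}v<-|v|/(24L^2)\}.$$
By (21), the nonzero vector $v=u_{m+1}-1$ satisfies $\operatorname{Re}v\le-|v|/(12L^2)$. So it lies in this cone with an angular margin that depends only on $L$, and its length is $O(\sigma)$.

Now replace $e^{\pm2\mathrm i\beta}$ by nearby points $u_j$, keeping the vertex $u_1=1$. When $\sigma$ and $1/m$ are small in terms of $L$, the new triangle contains $u_{m+1}$ in its interior. This proves the claim.

*Step 4: conclusion.* System (18) is nonsingular at $(1,\mathrm i)$, so its solution is continuous in $(\gamma,\zeta)$ near that point. Move to a nearby pair with $\gamma<1$ and $\operatorname{Re}\zeta>0$. For the new solution, $u_{m+1}\in\mathcal P$, and the closed disc of radius $1/2$ lies in the interior of $\gamma\mathcal P$.

Set $x_j=u_j$ for $j\in A$ and $x_k=\xi z_k$ for $k\notin A$. Then $(Ex)_A=E_{AA}u+\xi b$. For $j\in A$, (18) shows that the left side of (16) is $\gamma u_{j+1}\in\gamma\mathcal P$. For $k\notin A$, the point $x_k$ is interior to $\gamma\mathcal P$. Lemma 2 applies. ∎

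### E.3 Necessity

Replacing $K$ by $\Sigma K\Sigma$ replaces $E$ by $\Sigma E\Sigma$. Moreover, $\Sigma K\Sigma D(\gamma P-I)$ is similar to $KD(\gamma\Sigma P\Sigma-I)$. It therefore suffices to find signs for which $\Sigma K\Sigma$ has an unstable chain.

If $\|E\|_\infty>1$, choose signs that make a row of largest absolute sum nonpositive, and apply Lemma 3. Assume from now on that $\|E\|_\infty\le1$. Then $\rho:=\rho(K)\le1$, so $n>C$. We take $C$ large.

Let $c_*=\min\{1,c_{10}\}$, with $c_{10}$ from Lemma 4, and put $\tau=\min\{\rho,c_*\}$.

**Step 1: selection of the cycle.** We claim that there are a set $A$ of size $m\ge c_*^4n/20$ and a vector $z\in[-1,1]^n$ vanishing on $A$ such that $b=(Ez)_A$ satisfies
$$\|E_{AA}\|_{\infty\to2}\le2\tau\sqrt m,\qquad\|b\|_2=\tau\sqrt m/3 .\tag{22}$$
Since $z$ can be scaled down, it is enough to obtain $\|b\|_2\ge\tau\sqrt m/3$.

Choose $z^0\in[-1,1]^n$ with $\|Ez^0\|_2=\rho\sqrt n$. Let $A$ be a uniformly random set of size $m\le n/2$. Let $z$ equal $z^0$ outside $A$ and zero on $A$. Because $E$ has zero diagonal,
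$$\mathbb E[(Ez)_j\mid j\in A]=\frac{n-m}{n-1}(Ez^0)_j .$$
Jensen's inequality gives
$$\mathbb E\|b\|_2^2\ge m\rho^2/4 .\tag{23}$$

If $\rho\le c_*$, take $m=\lfloor n/2\rfloor$. Every $A$ satisfies $\|E_{AA}\|_{\infty\to2}\le\rho\sqrt n\le2\tau\sqrt m$, and (23) gives the claim.

If $\rho>c_*$, take $m=\lfloor c_*^4n/10\rfloor$. Since $\|b\|_2^2\le m$, (23) implies that $\|b\|_2^2\ge mc_*^2/8$ with probability at least $c_*^2/8$. The absolute row sums of $E$ are at most one, so
$$\|E_{AA}\|_{\infty\to2}^2\le X:=\sum_{j,k\in A}|E_{jk}|,\qquad\mathbb EX\le m^2/n .$$
By Markov's inequality, $X>mc_*^2$ has probability at most $c_*^2/10$. Some $A$ therefore has both required properties.

**Step 2: selection of arcs and signs.** Put
$$w_j:=\frac{|b_j|}{\sqrt m\,\|b\|_2}+w_0,$$
where $w_0$ makes the sum equal to $2\pi$. The first terms sum to at most one, so $0<w_0\le2\pi/m$. Hence
$$\|w\|_2\le\frac{1+2\pi}{\sqrt m},\qquad\sum_jw_j|b_j|\ge\frac{\|b\|_2}{\sqrt m}=\frac\tau3 .$$
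Place arcs of these lengths around the circle in any order. The mean of $|\cos|$ is $2/\pi$, so some rotation of the partition satisfies
$$\sum_jw_j|b_j|\,|\operatorname{Re}r_j|\ge\frac{2\tau}{3\pi}\ge\frac\tau5 .$$

For $j\in A$, choose $\Sigma_{jj}$ so that $\Sigma_{jj}b_j\operatorname{Re}r_j\ge0$. Put $\Sigma_{kk}=1$ outside $A$. Passing to $\Sigma K\Sigma$ replaces $b_j$ by $\Sigma_{jj}b_j$ and preserves (22). The three inequalities of Lemma 4 now hold with $L=10$ and $\sigma=\tau/5\le c_{10}$.

Finally, $\tau\ge c_*\rho>c_*C/n$, so $m\sigma\ge c_*^5C/100$. This is at least $C_{10}$ when $C$ is large enough, and Lemma 4 completes the proof. ∎

## F Proof of Theorem 5

We use the following result of Borkar and Meyn (2000, Theorems 2.1 and 2.2). Consider $Q_{k+1}=Q_k+\alpha_k(g(Q_k)+\varepsilon_{k+1})$ with step-sizes as in Assumption 2, and suppose that:

1. $g$ is globally Lipschitz, and $\dot Q=g(Q)$ has a globally asymptotically stable equilibrium.
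2. $g(cQ)/c\to g_\infty(Q)$ uniformly on compact sets as $c\to\infty$, and the origin is globally asymptotically stable for $\dot Q=g_\infty(Q)$.
3. $\varepsilon_{k+1}$ is a martingale difference whose conditional second moment is at most a constant times $1+\|Q_k\|_2^2$.

Then $Q_k$ converges almost surely to the equilibrium.

For Algorithm 1, take
$$g(Q)=KD(F(Q)-Q),\qquad\varepsilon_{k+1}=\Delta_kKe_{(s_k,a_k)}-g(Q_k),$$
where $e_{(s,a)}$ is a standard basis vector. Condition 1 follows from the contraction property and universal stability.

Let $F_\infty$ be the operator (1) with zero rewards and $h=\max$. Since $|h-\max|\le\lambda\ln|\mathcal A|$, we have $F(cQ)/c\to F_\infty(Q)$ uniformly. The operator $F_\infty$ is a contraction that fixes the origin, so universal stability also gives condition 2.

Independent sampling makes $\varepsilon_{k+1}$ a martingale difference. Condition 3 then follows from
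$$|\Delta_k|\le\max|r|+\lambda\ln|\mathcal A|+2\|Q_k\|_\infty .\qquad∎$$

## G Proof of Theorem 6

Put $\epsilon=\sqrt{n/N}\le1$. By Davidson and Szarek (2001, Theorem II.13), all $n$ singular values of $\Phi$ are within $\epsilon+t/\sqrt N$ of one with probability at least $1-2e^{-t^2/2}$. Take $t=\sqrt n$. With probability at least $1-2e^{-n/2}$,
$$\text{all singular values of }\Phi\text{ lie in }[1-2\epsilon,\,1+2\epsilon].\tag{24}$$
On this event, $\|K-I\|_2\le5\epsilon$ whenever $\epsilon\le1/4$.

**Part 1.** If $N\ge2500n^3$, then $5\epsilon\le1/(10n)$. Theorem 3 gives universal stability.

**Part 2.** The range $n\le N\le cn^3$ is empty unless $n\ge c^{-1/2}$, so we may assume that $n$ is large. Below, "with high probability" means outside an event of probability $e^{-\Omega(n)}$, and all implied constants are absolute. We show that $K$ has an unstable chain with high probability.

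*Case 1: $N<n^2/576$.* Let $\Phi'$ consist of all rows of $\Phi$ except the first, and put $\nu=-(E_{1k})_{k\ne1}$. By (12), $\Phi'^\top\nu$ is the orthogonal projection of the first row onto the span of the other rows. So $N\|\Phi'^\top\nu\|_2^2$ has the $\chi^2_{n-1}$ distribution, and it is at least $n/4$ with high probability. By (24), $\|\Phi'\|_2\le3$, and hence $\|\nu\|_2\ge\epsilon/6$.

For an orthogonal matrix $O$, replacing $\Phi'$ by $O\Phi'$ preserves the distribution of $\Phi$ and replaces $\nu$ by $O\nu$. So $\nu/\|\nu\|_2$ is distributed as a normalized standard Gaussian vector. The positive part of a standard Gaussian has mean $1/\sqrt{2\pi}>1/4$. Gaussian concentration therefore gives, with high probability,
$$\sum_k\max\{\nu_k,0\}\ge\frac{\sqrt n}4\|\nu\|_2\ge\frac n{24\sqrt N}>1 .$$
Lemma 3 applies.

*Case 2: $n^2/576\le N\le cn^3$.* Here $c^{-1/2}/n\le\epsilon\le24/\sqrt n$. Let $A$ be the first $m=\lfloor n/2\rfloor$ indices, and let $B$ be the rest. On the event (24), in the operator $2$-norm,
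$$K^{-1}=I-(K-I)+O(\epsilon^2),\qquad\Lambda=I+O(\epsilon).$$
Consequently,
$$\|E\|_2=O(\epsilon),\qquad\|E_{AB}+K_{AB}\|_2=O(\epsilon^2).\tag{25}$$

Use a fixed partition into equal arcs, $w_j=2\pi/m$, and put $a_j=w_j\operatorname{Re}r_j$. Then $\|a\|_2=\pi\sqrt{2/m}\ge2\pi/\sqrt n$. Conditionally on the rows $\Phi_A$, the entries of $K_{BA}a=\Phi_B\Phi_A^\top a$ are independent centered Gaussians with variance $\|\Phi_A^\top a\|_2^2/N$. By Gaussian concentration and (24), with high probability,
$$\|K_{BA}a\|_1\ge\frac{|B|}2\,\frac{\|\Phi_A^\top a\|_2}{\sqrt N}\ge\frac n4\cdot\frac{\|a\|_2}{2\sqrt N}\ge\frac\pi4\,\epsilon .$$

Take $z_B=-\operatorname{sgn}(K_{BA}a)$, $z_A=0$ and $b=(Ez)_A$. By (25),
$$\operatorname{Re}\sum_jw_j\bar r_jb_j=a^\top E_{AB}z_B\ge\frac\pi4\epsilon-O(\epsilon^2)\ge\frac\epsilon2 .$$
Also by (25), $\|E_{AA}\|_{\infty\to2}$ and $\|b\|_2$ are $O(\epsilon\sqrt m)$. The inequalities of Lemma 4 thus hold with $\sigma=\epsilon/2$ and an absolute $L$. For small $c$, the bounds on $\epsilon$ give $C_L/m\le\sigma\le c_L$, so Lemma 4 applies.

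*Divergence of the mean iterates.* Give the unstable chain zero rewards and one action, and sample from the diagonal of $D$, scaled to have trace one. All three choices of $h$ then reduce to the identity. With $\Phi$ fixed and $M=KD(\gamma P-I)$,
$$\mathbb E[Q_{k+1}]=(I+\alpha_kM)\,\mathbb E[Q_k].$$
Let $\ell\neq0$ satisfy $\ell^*M=\zeta\ell^*$ with $\operatorname{Re}\zeta>0$. Then
$$|\ell^*\mathbb E[Q_k]|\ge|\ell^*\Phi\theta_0|\prod_{j<k}(1+\alpha_j\operatorname{Re}\zeta).$$
The product tends to infinity because $\sum_j\alpha_j=\infty$. Since $\Phi$ has rank $n$, the first factor is nonzero for every $\theta_0$ outside a proper subspace. ∎
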